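# Efficient and Uniformly Valid Estimation for the Cox Model with Biased Sampling Data via Reweighted Risk Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A prevalent cohort over-represents long survivors, and knowledge of the truncation distribution can be used to correct this bias. Aghababaei Jazi (2022) stated a central limit theorem for a risk set sampling estimator in the Cox model with such data. Under weaker conditions, we construct an asymptotically normal estimator that attains the semiparametric information bound. Survival times and covariates may be unbounded, censoring may depend arbitrarily on the covariates and the entry time, and the risk set may be empty over intermediate periods. We also prove a finite sample normal approximation for the studentized estimator. Its error is $n^{-1/2}$ times an arbitrarily slowly growing factor, uniformly over baseline hazards, truncation distributions and censoring mechanisms for which the selection probability and the partial likelihood information are bounded below, when the covariates and coefficients are bounded. After a negligible randomization, the coverage error of confidence ellipsoids is $n^{-1}$ times such a factor. Efficiency extends to truncation distributions with an unknown parameter.

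**Keywords:** Berry–Esseen Bound; Biased Sampling; Cox Regression Model; Right-censoring; Semiparametric Efficiency.

## 1 Introduction

A prevalent cohort study enrols people who already have a disease and follows them until failure or censoring. Only those who survive to recruitment can be enrolled, so their survival times are left-truncated. When the distribution of the time from onset to recruitment is known, the entry times themselves carry information about survival. Length-biased sampling, in which this distribution is uniform, is the best known case.

For the Cox model, the partial likelihood of Wang, Brookmeyer and Jewell (1993) conditions on the entry times and so discards that information. Wang (1996) introduced risk set sampling for uncensored length-biased data. Censored data were treated by Tsai (2009), Qin and Shen (2010), Huang and Qin (2012), Huang, Qin and Follmann (2012), and Sun, Qin and Huang (2018). Wu et al. (2018) recovered information from the entry times without specifying their distribution.

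The closest results on efficiency concern full maximum likelihood. They are due to Qin et al. (2011) for length-biased data and to Liu et al. (2016) for parametric truncation distributions. To our knowledge, that theory is confined to a bounded time interval, under boundedness and smoothness conditions, and gives no rate for the normal approximation.

Aghababaei Jazi (2022) extended risk set sampling to right-censored data with a general known truncation distribution. Theorem 3.1 of that paper asserts consistency and asymptotic normality with a sandwich covariance matrix. It assumes bounded covariates and a residual censoring time that is independent of the entry time and the covariates. The estimator does not use the covariates of censored subjects.

In this article we construct a different estimator and strengthen that theorem in three ways.

1. The limiting covariance is the information bound. No bounded support, lower bound on the at-risk probability, smoothness of the baseline hazard, or model for censoring is needed (Theorem 3.1).
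2. The normal approximation has a finite sample error bound. The baseline hazard, truncation distribution and censoring mechanism enter it only through a lower bound on the partial likelihood information (Theorem 3.2).
3. The truncation distribution may contain an unknown parameter (Theorem 3.3).

Several ingredients are borrowed. Replacing sampling indicators by their expectations follows Wang (1996) and Qin and Shen (2010). Huang, Qin and Follmann (2012) inserted a Breslow estimator into the distribution of the entry times. Improving an estimator by regression on statistics that estimate zero is classical; see Chen and Chen (2000). So are growing families of moment conditions (Chamberlain, 1987) and their regularization (Carrasco and Florens, 2000). Our contribution is a family of moment conditions that can be controlled uniformly in finite samples, with a proof that it exhausts the information in the model.

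Section 2 describes the model and its information bound. Section 3 presents the estimator and the theorems. Section 4 evaluates the efficiency gain in an example, and Section 5 discusses limitations. The regularity conditions and proofs are in the Appendix.

## 2 Notation and Preliminaries

In the target population, let $\tilde T$ be the survival time, $\tilde A$ the truncation time, and $\tilde Z\in\mathbb R^p$ the covariate vector, which has unknown distribution $Q$. The variable $\tilde A>0$ is independent of $(\tilde T,\tilde Z)$ and has a known continuous distribution $G$. The Cox model is

$$S_U(t\mid z)=P(\tilde T>t\mid \tilde Z=z)=\exp\{-H(t)e^{\beta'z}\}. \tag{2.1}$$

Here $H:[0,\infty]\to[0,\infty]$ is unknown, continuous and nondecreasing, with $H(0)=0$ and $H(\infty)=\infty$. The true coefficient is $\beta_0$, and we write $r=r(z)=e^{\beta_0'z}$.

Assume $\alpha=P(\tilde T>\tilde A)>0$. A sampled subject $(A,T,Z)$ is distributed as $(\tilde A,\tilde T,\tilde Z)$ given $\tilde T>\tilde A$. In particular,

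$$P(A\in da,\ Z\in dz)=\alpha^{-1}e^{-rH(a)}G(da)Q(dz). \tag{2.2}$$

The residual censoring time $C\in[0,\infty]$ is conditionally independent of $T$ given $(A,Z)$ and is otherwise arbitrary. Put $Y=\min(T,A+C)$ and $\Delta=1(T\le A+C)$. We observe $n$ independent copies of $O=(A,Y,\Delta,Z)$, with distribution $P$ and empirical distribution $\mathbb P_n$. We write $Ff=\int f\,dF$ and $x^{\otimes2}=xx'$. The $L_2$ norm is $\|\cdot\|_2$ and the identity matrix is $\mathrm{Id}$.

Let $R(t)=1(A<t\le Y)$. Given $(A,Z)$, the process

$$M(t)=\Delta1(Y\le t)-\int_0^tR(u)\,r\,dH(u)$$

is a martingale. Hence, for $x(t,Z)$ with $E\{\Delta x(Y,Z)^2\}<\infty$,

$$E\Big(\int x\,dM\,\Big|\,A,Z\Big)=0,\qquad E\Big(\int x\,dM\Big)^2=E\{\Delta x(Y,Z)^2\}=E\int x^2Rr\,dH. \tag{2.3}$$

The partial likelihood information is

$$\Gamma=E[\Delta\{Z-e(Y)\}^{\otimes2}],\qquad e(t)=E\{R(t)rZ\}/E\{R(t)r\}.$$

Subjects are under observation on the open set $\mathcal U=\{t:P(A<t<Y)>0\}$, which may have infinitely many components.

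The score for $\beta$ is $\dot\ell=Z\{\Delta-rH(Y)\}$, centred at its mean. Let $\mathcal T_0$ be the $L_2(P)$ closure of the centred versions of

$$\int h\,dM-r\Big\{\int_0^Ah\,dH+j(A)\Big\}+f(Z). \tag{2.4}$$

Here $h(t)$ and $f(z)$ are bounded, and $j(a)=\sum_lc_l1(a>t_l)$ is a finite sum with $0\le t_l\notin\mathcal U$. The term $j$ represents hazard added where nobody is observed.

Let $\ell^*$ be the residual of $\dot\ell$ after projection on $\mathcal T_0$, and put

$$\mathcal I=E(\ell^{*\otimes2}),\qquad \varphi^*=\mathcal I^{-1}\ell^*.$$

By (2.3), $\mathcal I\succeq\Gamma$. Lemma 6.4 shows that $\mathcal I^{-1}$ is the information bound.

## 3 Estimation and Asymptotics

### 3.1 Reweighted Risk Set Method

Fix a time $v$, and retain a subject who has $A\le v$ with probability $S_U(v\mid Z)/S_U(A\mid Z)$. By (2.2), the retained pairs $(A,Z)$ follow the measure

$$\alpha^{-1}G(da)\,S_U(v\mid z)Q(dz),\qquad a\le v.$$

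Their covariates are distributed as in the population risk set at $v$. Their entry times follow $G$ restricted to $(0,v]$, whatever the covariates. We turn the latter fact into statistics that estimate zero, using the retention probabilities as weights.

Let $m\in\{4,8,16,\dots\}$ be a resolution parameter and put $\iota=1(|Z|\le\log m)$. Fix once and for all a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. A product containing a vanishing factor $\chi$ is defined to be zero.

**Initial estimators.** For a distribution $F$ of $O$, define

$$S^{(k)}_F(\beta,t)=F\{\iota R(t)Z^{\otimes k}e^{\beta'Z}\},\qquad \omega_F(t)=\chi\big(4mF\{\iota R(t)\}\big),$$

where $Z^{\otimes0}=1$ and $Z^{\otimes1}=Z$. Let $\beta_F$ be the root of the trimmed partial likelihood score

$$U(F,\beta)=F\Big[\iota\Delta\,\omega_F(Y)\Big\{Z-\frac{S_F^{(1)}(\beta,Y)}{S_F^{(0)}(\beta,Y)}\Big\}\Big]. \tag{3.1}$$

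The corresponding Breslow increment is

$$H_F(a,v)=F\big\{\iota\Delta1(a<Y\le v)\,\omega_F(Y)/S_F^{(0)}(\beta_F,Y)\big\}.$$

**Contrasts.** A *window* is an interval $J=(t_J,v_J]\subset(0,m]$ with endpoints in $m^{-1}\mathbb Z$. A *cell* is a half-open box $D\subset\{|z|\le\log m\}$ with corners in $m^{-1}\mathbb Z^p$. Define

$$\pi_F(J)=F\{\iota1(A<t_J,\ Y>v_J)\},$$

$$\mu_F(I,v,D,c)=F\Big[1(A\in I,\ Z\in D)\exp\big\{-e^{\beta_F'Z}\big(H_F(A,v)+c\big)\big\}\Big].$$

For windows $I\subset J$ and a cell $D$, the contrast *of the first kind* is

$$\chi\{m\pi_F(J)\}\,\big[G(J)\mu_F(I,v_J,D,0)-G(I)\mu_F(J,v_J,D,0)\big]. \tag{3.2}$$

The hazard accumulated between two windows may not be estimable from the follow-up, but it can be estimated from the entry times. For windows $J,J'$ with $v_J\le v_{J'}$, put $\nu_F(D)=G(J)\mu_F(J',v_{J'},D,0)$ and let $c_F(D)$ solve

$$G(J')\mu_F(J,v_J,D,c)=\nu_F(D). \tag{3.3}$$

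Every cell then estimates the same number $H(v_{J'})-H(v_J)$. For cells $D,D'$, the contrast *of the second kind* is

$$\chi\{m\pi_F(J)\}\,\chi\{m\pi_F(J')\}\,\chi\{m\nu_F(D)\}\,\chi\{m\nu_F(D')\}\,\big[c_F(D)-c_F(D')\big]. \tag{3.4}$$

Let $u_F$ be the vector of all contrasts. Its length is bounded by a power of $m$.

**The update.** For a functional $f$, write

$$\dot f_F(o)=\frac{d}{dt}f\{(1-t)F+t\delta_o\}\Big|_{t=0+}$$

for its influence function. Define

$$\Xi_F=F(\dot\beta_F\dot u_F')\{F(\dot u_F\dot u_F')+m^{-1}\mathrm{Id}\}^{-1},$$

$$\beta_F^*=\beta_F-\Xi_Fu_F,\qquad V_F=F\{(\dot\beta_F-\Xi_F\dot u_F)^{\otimes2}\}. \tag{3.5}$$

The estimator and its variance estimator are $\hat\beta=\beta^*_{\mathbb P_n}$ and $\hat V=V_{\mathbb P_n}$. If a required root or derivative is not uniquely defined, set $\hat\beta=0$ and $\hat V=\mathrm{Id}$.

**Remark 3.1.** The computation consists of one concave maximization, monotone scalar equations, and one ridge regression. The censoring distribution is never estimated.

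**Remark 3.2.** Let $g$ be the truncation density and $S_C$ the censoring survival function. The integral in equation (3.2) of Aghababaei Jazi (2022) gives the weight $\int_0^yS_C(y-a)g(a)\,da$, whereas that paper uses $\int_0^yS_C(a)g(a)\,da$. The two agree when there is no censoring or $g$ is constant on $(0,y)$, but not in general. We use no result from that paper.

### 3.2 Asymptotic Properties

Conditions C1–C3 of the Appendix require two covariate moments, a positive chance of some follow-up, and nonsingularity of $\Gamma$. They are implied by the assumptions of Aghababaei Jazi (2022).

**Theorem 3.1.** *Assume C1–C3. Let $m=m_n\to\infty$ with $\log m_n=o(\log n)$. Then*

$$n^{1/2}(\hat\beta-\beta_0)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}\ell^*(O_i)+o_P(1)\ \rightsquigarrow\ N(0,\mathcal I^{-1}),$$

*and $\hat V\to\mathcal I^{-1}$ in probability. The estimator is regular. The limit distribution of every regular estimator is a convolution of $N(0,\mathcal I^{-1})$ with another distribution, even if the censoring mechanism is known.*

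Regularity refers to the paths of Lemma 6.4.

For the finite sample result, write $S_m(t)=S_P^{(0)}(\beta_0,t)$ and $e_m(t)=S_P^{(1)}(\beta_0,t)/S_m(t)$. The information in (3.1) is

$$\Gamma_m=E[\iota\Delta\,\omega_P(Y)\{Z-e_m(Y)\}^{\otimes2}].$$

For a $d\times p$ matrix $L$ with orthonormal rows, put

$$W_n=n^{1/2}(L\hat VL')^{-1/2}L(\hat\beta-\beta_0),$$

with $W_n=0$ if the inverse does not exist. Let $\Phi$ be the standard normal distribution on $\mathbb R^d$.

**Theorem 3.2.** *For each $p$ and $B$ there is a constant $\kappa=\kappa(p,B)$ with the following property. The bounds below hold for all $n$, $m$ and $L$, and for every model of Section 2 with $|\beta_0|\le B$ and $\Gamma_m\succeq m^{-1}\mathrm{Id}$.*

*(a) For every convex set $\mathcal C$,*

$$|P(W_n\in\mathcal C)-\Phi(\mathcal C)|\le m^\kappa n^{-1/2}.$$

*(b) Let $\xi\sim\Phi$ be independent of the data. For every Borel set with $\mathcal C=-\mathcal C$,*

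$$\Big|P\Big(\frac{W_n+\xi/m}{(1+m^{-2})^{1/2}}\in\mathcal C\Big)-\Phi(\mathcal C)\Big|\le m^\kappa n^{-1}.$$

Conditions C1–C3 are not needed here. Part (b) covers two-sided intervals and confidence ellipsoids, and its randomization vanishes as $m\to\infty$.

Let $\mathcal P_B$ consist of all models with $|\beta_0|\le B$, $|Z|\le B$, $\alpha\ge1/B$ and $\Gamma\succeq B^{-1}\mathrm{Id}$. No further restriction is placed on $H$, $G$ or the censoring.

**Corollary 3.1.** *Let $a_n\to\infty$ arbitrarily slowly. Choose $m_n\to\infty$ with $\log m_n=o\{\log\min(a_n,n)\}$. Then $\hat\beta$ is efficient at every model satisfying C1–C3. For each $B$ and all large $n$, the errors in Theorem 3.2(a) and (b) are at most $a_nn^{-1/2}$ and $a_nn^{-1}$, respectively, uniformly over $\mathcal P_B$.*

Finally, suppose $G=G_{\theta_0}$ with $\theta_0\in\Theta$ unknown. Let $u(F,\theta)$ be the vector of contrasts (3.2) with $G_\theta$ in place of $G$. Let $\theta_F$ minimize $|u(F,\theta)|^2$ over $\Theta$, and use $u_F=u(F,\theta_F)$ in (3.5).

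**Theorem 3.3.** *Assume C1–C4, and let $\dot g$ be the score of $G_\theta$ at $\theta_0$. Theorem 3.1 holds for this estimator, with $\mathcal T_0$ enlarged by the components of $\dot g(A)-E\dot g(A)$. The bounds of Theorem 3.2 hold for all large $m$, with $\kappa$ now depending on $P$ and on the family $\{G_\theta\}$.*

## 4 Numerical Comparison

The gain can be calculated exactly when $\beta_0=0$, $Z$ is bounded, and $C$ is independent of $(A,T,Z)$. Then $Z$ is independent of $(A,Y,\Delta)$.

Put $X=\Delta-H(Y)=M(\infty)-H(A)$. The product $(Z-EZ)(X-EX)$ is orthogonal to (2.4) and differs from $\dot\ell$ by an element of $\mathcal T_0$. It therefore equals $\ell^*$. With $\pi=P(\Delta=1)$, this gives

$$\mathcal I=\{\pi+\operatorname{var}H(A)\}\operatorname{var}Z,\qquad \Gamma=\pi\operatorname{var}Z.$$

Risk set sampling, with either weight in Remark 3.2, uses only $(A,Y,\Delta,\Delta Z)$. In the submodel with score $\ell^*$, these reduced data have score

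$$E(\ell^*\mid A,Y,\Delta,\Delta Z)=\Delta\ell^*.$$

By the convolution theorem, any regular estimator based on them has asymptotic covariance at least $[E\{\Delta(X-EX)^2\}\operatorname{var}Z]^{-1}$.

Take $H(t)=t$, $G$ standard exponential, and $C$ exponential. Then $A$, $Y-A$ and $\Delta$ are independent, and the first two are exponential with means $1/2$ and $\pi$. Hence

$$\operatorname{var}H(A)=\tfrac14,\qquad E\{\Delta(X-EX)^2\}=\pi\{(1-\pi)^2+\pi^2+\tfrac14\}.$$

**Table 1.** Asymptotic variance relative to that of $\hat\beta$, calculated from these formulas.

| Censoring rate | 20% | 40% | 60% | 80% |
|---|---|---|---|---|
| Partial likelihood | 1.31 | 1.42 | 1.63 | 2.25 |
| Lower bound without covariates of censored subjects | 1.41 | 1.84 | 2.11 | 2.42 |

Both ratios tend to infinity as the censoring rate tends to one.

## 5 Discussion

The information bound for the Cox model under biased sampling is attainable under conditions weaker than those proposed for risk set sampling. The same estimator gives confidence regions with uniformly controlled coverage. The reason is that each contrast involves the Breslow estimator only on windows over which many subjects are observed, while the contrasts together characterize the tangent space.

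The uniform results concern the studentized statistic. We do not claim that its variance approaches $\mathcal I^{-1}$ uniformly. The exponent $\kappa$ has not been optimized, and the full list of contrasts is long even for small $m$. The proof of Theorem 3.2 applies to any prespecified sublist. We have not run simulations, and the practical choice of a sublist remains to be studied.

## 6 Appendix

The regularity conditions are as follows.

- **C1.** $\int(|z|^2+e^{2\beta_0'z})\,Q(dz)<\infty$.
- **C2.** $P(C>0\mid A)>0$ almost surely.
- **C3.** $\Gamma$ is positive definite.

The next condition is used only in Theorem 3.3.

- **C4.** The set $\Theta$ is compact in a Euclidean space, with $\theta_0$ in its interior. On a neighbourhood of $\Theta$, each $\theta$-derivative of $G_\theta(t)$ exists and is bounded uniformly in $(\theta,t)$. The family is differentiable in quadratic mean at $\theta_0$, and $\operatorname{var}\dot g(A)$ is nonsingular. The set $\mathcal U$ is an interval. For $\theta\ne\theta_0$, the restriction of $G_\theta$ to $\mathcal U$ is not a scalar multiple of that of $G_{\theta_0}$.

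If $C$ is independent of $(A,T,Z)$, then C2 reads $P(C>0)>0$. In that case the distribution of $Z$ given $Y$ and $\Delta=1$ is equivalent to $Q$. So C3 says that failures can be observed and that $Q$ is not carried by a hyperplane. Both are necessary for the nonsingular Hessian assumed by Aghababaei Jazi (2022).

### Smooth functionals

We use a quantitative form of the calculus of von Mises (1947). The letter $K$ denotes a bound $m^\kappa$, where $\kappa$ may change between occurrences. The exponent depends only on $p$, $B$ and the order of the derivative being bounded. Since $m\ge4$, $K$ absorbs constants. Influence functions without a subscript are evaluated at $P$.

Call a functional $f(F)$, defined for all probability distributions, *smooth* if there are measurable kernels $f^{[0]}=f,f^{[1]},f^{[2]},\dots$, each bounded by $K$, such that along every segment $F_t=F_0+t(F_1-F_0)$,

$$\frac d{dt}f^{[k]}(F_t;o_1,\dots,o_k)=\int f^{[k+1]}(F_t;o_1,\dots,o_k,o)\,(F_1-F_0)(do).$$

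Then $\dot f_F=f^{[1]}(F;\cdot)-Ff^{[1]}(F;\cdot)$.

A functional may depend on auxiliary variables, such as a time or an observation, and the bounds must then be uniform in them. It may also depend on a Euclidean parameter $\vartheta$ in a ball. We then require joint infinite differentiability in $(t,\vartheta)$, with bounds $K$ for all $\vartheta$-derivatives of the kernels.

By the product and chain rules, the following operations preserve smoothness:

- products, sums of at most $K$ terms, and passage to a kernel;
- composition with a map whose derivatives are bounded by $K$ on a convex set containing the range;
- substitution of a smooth functional for $\vartheta$;
- integration, $f(F,o)\mapsto\int f(F,o)F(do)$, whose first kernel is $f(F,o_1)+\int f^{[1]}(F,o;o_1)F(do)$.

**Lemma 6.1.** *Let $f$ be smooth and put $\mathcal R=f(\mathbb P_n)-f(P)-\mathbb P_n\dot f$. Let $\mathcal R^{(i)}$ be obtained by replacing $O_i$ with an independent copy $O_i'$. Then*

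$$\|f(\mathbb P_n)-f(P)\|_2\le Kn^{-1/2},\qquad \|\mathcal R\|_2\le Kn^{-1},$$

$$\|\mathcal R-\mathcal R^{(i)}\|_2\le Kn^{-3/2},\qquad |E(\mathcal R-\mathcal R^{(i)}\mid O_i,O_i')|\le Kn^{-2}.$$

*Proof.* Put $F_t=P+t(\mathbb P_n-P)$. By symmetry,

$$Ef(\mathbb P_n)-f(P)=\int_0^1E\{f^{[1]}(F_t;O_1)-f^{[1]}(F_t;O_1')\}\,dt.$$

Exchange $O_1$ and $O_1'$ in the second term. This moves $F_t$ by at most $2/n$ in total variation norm, so the bias is at most $K/n$.

Replacing one observation changes $f(\mathbb P_n)$ by at most $K/n$. The inequality of Efron and Stein (1981), $\operatorname{var}X\le\frac12\sum_iE(X-X^{(i)})^2$, now gives the first bound.

Let $F^\circ$ be the empirical distribution with $O_i$ replaced by a third independent copy. Put $x(o)=f^{[1]}(F^\circ;o)-f^{[1]}(P;o)$. Boundedness of $f^{[2]}$ gives

$$\mathcal R-\mathcal R^{(i)}=n^{-1}\{x(O_i)-x(O_i')\}+O(Kn^{-2}).$$

For fixed $o$, what we have already proved gives $|Ex(o)|\le K/n$ and $\|x(o)\|_2\le Kn^{-1/2}$. Since $F^\circ$ is independent of $(O_i,O_i')$, the last two bounds follow. Efron–Stein then yields $\operatorname{var}\mathcal R\le Kn^{-2}$, and we already have $|E\mathcal R|\le K/n$. ∎

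A *neighbourhood* is a set $\{F:|\eta(F)-\eta(P)|<1/K\}$, where $\eta$ is a vector of at most $K$ smooth functionals. By Lemma 6.1 and Chebyshev's inequality, it contains $\mathbb P_n$ with probability at least $1-K/n$. An intersection of at most $K$ neighbourhoods contains a neighbourhood.

A functional is *locally smooth* if it agrees with a smooth one on a neighbourhood. Their influence functions then agree there too. Further operations on it are applied to this smooth extension.

**Lemma 6.2.** *Let $\Psi(F,\vartheta)$ be smooth for $|\vartheta-\vartheta_0|<1/K$. Suppose $\Psi(P,\vartheta_0)=0$ and that $\Psi_0=\partial_\vartheta\Psi(P,\vartheta_0)$ satisfies $\|\Psi_0^{-1}\|\le K$. On a neighbourhood, $\Psi(F,\cdot)$ has a unique root in a ball of radius $1/K$ about $\vartheta_0$. This root is locally smooth, and the Jacobian there is nonsingular.*

*Proof.* Let $\eta(F)=(\Psi,\partial_\vartheta\Psi)(F,\vartheta_0)$, and define

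$$\zeta(F)=\chi\{|\eta(F)-\eta(P)|^2/\epsilon_2^2\},\qquad \Psi^\circ=(1-\zeta)\Psi+\zeta\,\Psi_0(\vartheta-\vartheta_0).$$

For every $F$ and $|\vartheta-\vartheta_0|\le\epsilon_1$,

$$|\Psi^\circ(F,\vartheta_0)|\le2\epsilon_2,\qquad \|\partial_\vartheta\Psi^\circ(F,\vartheta)-\Psi_0\|\le2\epsilon_2+K\epsilon_1.$$

Choose $\epsilon_1$, and then $\epsilon_2$, as sufficiently small inverse powers of $m$. The map $\vartheta\mapsto\vartheta-\Psi_0^{-1}\Psi^\circ(F,\vartheta)$ is then a $\frac12$-contraction of the closed $\epsilon_1$-ball into its interior.

By the implicit function theorem along segments, its fixed point has first kernel $-(\partial_\vartheta\Psi^\circ)^{-1}\Psi^{\circ[1]}$. The inverse has norm at most $K$, so repeated differentiation bounds all higher kernels. Finally, $\Psi^\circ=\Psi$ when $|\eta(F)-\eta(P)|<\epsilon_2$. ∎

**Lemma 6.3.** *Suppose $|\beta_0|\le B$ and $\Gamma_m\succeq m^{-1}\mathrm{Id}$. Then $\beta_F$, $u_F$, $\beta^*_F$ and $V_F$ are locally smooth, with $u_P=0$ and $\beta_P^*=\beta_0$. The influence function of $\beta^*$ at $P$ is $\varphi_m=\dot\beta-\Xi_P\dot u$, and*

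$$V_P=E\varphi_m^{\otimes2}\succeq K^{-1}\mathrm{Id}.$$

*Proof.* For $|\beta|<B+1$ and $\iota=1$, we have $m^{-B-1}\le e^{\beta'Z}\le m^{B+1}$. Thus $S_F^{(0)}\ge m^{-B-2}/4$ wherever $\omega_F\ne0$. In the ratio $\omega_F/S^{(0)}_F$ we may therefore replace $1/x$ by $\chi(8m^{B+2}x)/x$. It follows that $U$ is smooth.

The compensator formula gives $U(P,\beta_0)=0$ and $\partial_\beta U(P,\beta_0)=-\Gamma_m$, so Lemma 6.2 applies. The root is globally unique because $U$ is the gradient of a concave function whose Hessian is nonsingular at that root. Hence $\beta_F$, $H_F\ge0$, $\mu_F(I,v,D,0)$ and (3.2) are locally smooth.

Call a contrast *active* if all the quantities $\pi_P$ and $\nu_P$ in its cutoff factors exceed $1/(2m)$. An inactive contrast vanishes on a neighbourhood.

If $\pi_P(J)>1/(2m)$, then $\omega_P=1$ on $J$, and $H_P(a,v_J)=H(v_J)-H(a)$ for $a\in J$. By (2.2), for $I\subset J$,

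$$\mu_P(I,v_J,D,c)=\alpha^{-1}G(I)\int_De^{-r\{H(v_J)+c\}}\,dQ. \tag{6.1}$$

So the bracket in (3.2) vanishes at $P$.

For an active contrast of the second kind, (6.1) shows that $c_0=H(v_{J'})-H(v_J)\ge0$ solves (3.3) at $P$ for both cells. Since

$$1/(2m)<\nu_P(D)\le\exp(-m^{-B}c_0),$$

we have $c_0\le K$. For $|c-c_0|<m^{-B-1}$ the exponent in $\mu_F$ is at most $1$, so (3.3) is smooth there. Its $c$-derivative at $(P,c_0)$ has absolute value at least $m^{-B}/(2m)$. Lemma 6.2 and monotonicity in $c$ show that (3.4) is locally smooth, with a bracket that vanishes at $P$.

The matrix inverted in $\Xi_F$ is at least $m^{-1}\mathrm{Id}$. Thus $\Xi_F$, $\beta_F^*$ and $V_F$ are locally smooth. The formula for $\varphi_m$ follows from $u_P=0$.

Finally, let $\mathcal Kx=\dot u'E(\dot ux)$. This is a nonnegative operator on $L_2(P)$ of norm at most $K$. For a unit vector $a$, the ridge residual is

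$$a'\varphi_m=(\mathrm{Id}+m\mathcal K)^{-1}a'\dot\beta,$$

so $\|a'\varphi_m\|_2\ge\|a'\dot\beta\|_2/K$. Differentiating (3.1) gives

$$\dot\beta=\Gamma_m^{-1}\iota\int\omega_P(Z-e_m)\,dM. \tag{6.2}$$

The derivative of $\omega_F$ contributes nothing, because $e_m(Y)=E(Z\mid Y,\iota\Delta=1)$. By (2.3), $a'\dot\beta$ has inner product $1$ with $\iota\int a'Z\,dM$, whose norm is at most $\log m$. Hence $\|a'\dot\beta\|_2\ge1/\log m$. ∎

### Proof of Theorem 3.1

Let $\mathcal T=\mathcal T_0+\{b'\dot\ell:b\in\mathbb R^p\}$. We first establish the lower bound. We then show that the contrasts characterize $\mathcal T$ and deduce that $\varphi_m\to\varphi^*$.

**Lemma 6.4.** *Assume C1. Let $s$ be $b'\dot\ell$ plus a centred function (2.4) with all $c_l\ge0$. There is a path $P_\epsilon$, $\epsilon\downarrow0$, in the model of Section 2 that is differentiable in quadratic mean with score $s$. It has coefficient $\beta_0+\epsilon b$ and leaves $G$ and the censoring mechanism unchanged.*

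*Proof.* First take $j=0$. Put $\beta_\epsilon=\beta_0+\epsilon b$, $dH_\epsilon=e^{\epsilon h}dH$ and $dQ_\epsilon\propto e^{\epsilon f}dQ$. The root density of $(\tilde T,\tilde Z)$ is continuously differentiable in $\epsilon$. Its Fisher information,

$$\operatorname{var}_\epsilon f(\tilde Z)+E_\epsilon\{b'\tilde Z+h(\tilde T)\}^2,$$

is finite and continuous by C1. These two properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6).

Conditioning on $\tilde T>\tilde A$ recentres the score. Passing to $O$ preserves differentiability and replaces the score by its conditional expectation (Bickel et al., 1993, Appendix A.5). The resulting score is the centred version of

$$\int(b'Z+h)\,dM-r\int_0^A(b'Z+h)\,dH+f(Z),$$

as required. Now restrict $Q_\epsilon$ to $|z|\le1/\epsilon$. By C1 this changes the distribution by $o(\epsilon^2)$ in total variation, so the score is unchanged. Call this path $P_\epsilon'$.

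For general $j$, add to $H_\epsilon$ the mass $\epsilon c_l$, spread uniformly over $(t_l,t_l+\sigma)$. Let

$$E_\sigma=\bigcup_l\{A<t_l+\sigma,\ Y>t_l\}.$$

Since $t_l\notin\mathcal U$, $A$ has no atoms, and $P_\epsilon'\ll P$, we can choose $\sigma=\sigma_\epsilon$ with $P_\epsilon'(E_\sigma)\le\epsilon^3$.

Before renormalization, the added hazard multiplies the density off $E_\sigma$ by $\exp\{-\epsilon e^{\beta_\epsilon'Z}j(A)\}$. It does not increase the mass of $E_\sigma$, because selection and membership of $E_\sigma$ are both increasing events in $\tilde T$. So, up to $O(\epsilon^3)$ in total variation, the new path is $P_\epsilon'$ tilted by this factor.

On $|z|\le1/\epsilon$, the quotient

$$\epsilon^{-1}\big[1-\exp\{-\epsilon e^{\beta_\epsilon'z}j(a)/2\}\big]$$

is bounded by a constant times $r$, and it converges to $rj(a)/2$. The $Z$-marginals of $P'_\epsilon$ are bounded by a constant times $Q$, and $Qr^2<\infty$. By uniform integrability, the tilt adds the centred version of $-rj(A)$ to the score. ∎

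These scores form a convex cone with closed linear span $\mathcal T$. The components of $\varphi^*$ lie in $\mathcal T$, and $E(\varphi^*s)=b$. For such a cone, the convolution theorem states that every limit distribution of a regular estimator has $N(0,E\varphi^{*\otimes2})$ as a convolution factor. Moreover, an estimator that is asymptotically linear with influence function $\varphi^*$ is regular (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). It remains to prove the expansion of $\hat\beta$ and the consistency of $\hat V$.

**The observation set.** Almost surely, the interval $(A,Y)$ avoids a fixed countable dense subset of the closed set $\mathcal U^c$. Hence $(A,Y)\subset\mathcal U$ almost surely. If $C>0$, then $A$ lies in $\mathcal U$ or is one of the countably many left endpoints of its components. Thus $P(A\notin\mathcal U,\ C>0)=0$, and C2 gives

$$P(A\in\mathcal U)=1. \tag{6.3}$$

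The measure $P(\Delta=1,Y\in dt)=E\{rR(t)\}\,dH(t)$ is also carried by $\mathcal U$. Its density $E\{rR(t)\}$ is locally bounded away from zero there.

Call a window $J$ *covered* if $P(A<t_J,\ Y>v_J)>0$. Its closure then lies in $\mathcal U$. Call a contrast *eligible* if its windows are covered and have positive $G$-mass, and its cells have positive $Q$-mass. The grids are nested. So each fixed eligible contrast is active, with all cutoff factors equal to $1$, for all large $m$.

**Derivatives of the contrasts.** Let $\mathcal L\supset\mathcal T$ be the space of functions

$$s=\int(b'Z+h)\,dM+q(A,Z), \tag{6.4}$$

where $b\in\mathbb R^p$, $E\{\Delta h(Y)^2\}<\infty$, $Eq=0$ and $Eq^2<\infty$. By (2.3) it is a closed subspace plus a finite-dimensional one, and so it is closed.

As $m\to\infty$, the function $\iota\omega_P(Y)\{Z-e_m(Y)\}$ converges almost surely on $\{\Delta=1\}$ to $Z-e(Y)$. Since $e_m$ is a conditional mean,

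$$E\{\iota\Delta|Z-e_m(Y)|^2\}\le E\{\Delta|Z-e(Y)|^2\}.$$

Almost sure convergence together with this norm bound gives convergence in $L_2(\Delta\,dP)$. The same holds with $\omega_P^{1/2}$ in place of $\omega_P$. Therefore $\Gamma_m\to\Gamma$, and Lemma 6.3 applies for large $m$. Also $\dot\beta$ converges in $L_2$ to

$$\dot\beta_\infty=\Gamma^{-1}\int(Z-e)\,dM.$$

Let $J$ be a window of an active contrast, let $a\in J$, and put $v=v_J$. Differentiation gives

$$\dot H(a,v)=\iota\int_a^v\frac{dM}{S_m}-\Big(\int_a^ve_m\,dH\Big)'\dot\beta. \tag{6.5}$$

For $I\subset J$, put $w(a,z)=1(a\in I,z\in D)\,e^{-r\{H(v)-H(a)+c\}}$. The influence function of $\mu_F(I,v,D,c)$ is

$$\dot\mu=w(A,Z)-Pw-\int w(a,z)\,r\big[\{H(v)-H(a)+c\}z'\dot\beta+\dot H(a,v)\big]\,P(da,dz). \tag{6.6}$$

On a covered window, $S_m$ and $e_m$ converge uniformly by C1, and the limit of $S_m$ is bounded away from zero. So (6.5) converges in $L_2$, uniformly in $a$. It follows that the influence function of each eligible contrast converges in $L_2$ to an element of $\mathcal L$. Let $\mathcal W$ be the closed linear span of these limits.

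For $s$ as in (6.4), equations (2.3), (6.2) and (6.5) give

$$E(\dot\beta s)=b,\qquad E\{\dot H(a,v)s\}=\int_a^vh\,dH. \tag{6.7}$$

The function $h$ is locally $H$-integrable on $\mathcal U$. Choose a primitive $k_0$ of $h\,dH$ on each component, and define

$$\rho(a,z)=q(a,z)+r\{b'zH(a)+k_0(a)\},\qquad \rho_I(z)=G(I)^{-1}\int_I\rho(a,z)\,G(da).$$

Substituting (6.7) into (6.6) and using (2.2), we obtain

$$E(\dot\mu s)=\frac{G(I)}\alpha\int_De^{-r\{H(v)+c\}}\Big[\rho_I(z)-r\big\{b'z\,(H(v)+c)+k_0(v)\big\}\Big]\,dQ.$$

The right side is read as zero if $G(I)=0$.

The brackets in (3.2) and (3.4) vanish at $P$, so the cutoff factors need not be differentiated. The influence function of the bracket in (3.2) has inner product with $s$ equal to

$$\frac{G(I)G(J)}\alpha\int_De^{-rH(v_J)}(\rho_I-\rho_J)\,dQ. \tag{6.8}$$

Implicit differentiation of (3.3) gives

$$E\{\dot c(D)s\}=k_0(v_{J'})-k_0(v_J)+\frac{\int_De^{-rH(v_{J'})}(\rho_J-\rho_{J'})\,dQ}{\int_De^{-rH(v_{J'})}\,r\,dQ}. \tag{6.9}$$

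Neither expression depends on $m$.

**Lemma 6.5.** *Assume C1–C3. For all large $m$, every component of $\dot u$ is orthogonal to $\mathcal T$. Conversely, every $s\in\mathcal L$ orthogonal to $\mathcal W$ belongs to $\mathcal T$. If $\mathcal U$ is an interval, contrasts of the first kind suffice for the converse.*

*Proof.* For a score from Lemma 6.4, take $k_0(a)=\int_0^ah\,dH$. Then $\rho(a,z)=f(z)-rj(a)$ up to a constant, and $j$ is constant on every covered window. Thus (6.8) vanishes and (6.9) does not depend on $D$. This proves the first assertion.

Now let $s\in\mathcal L$ be orthogonal to $\mathcal W$.

*Step 1: $\rho$ does not depend on $a$ within a component.* Dyadic intervals and boxes generate the Borel sets. So the vanishing of (6.8) gives

$$\rho(a,z)=\rho_J(z)\qquad G\times Q\text{-almost everywhere on }J\times\mathbb R^p,$$

for each covered $J$ with $G(J)>0$.

Say that a covered window $J$ *surrounds* $t$ if $G(t_J)<G(t)$ and $t<v_J$. Every $t\in\mathcal U$ is surrounded by some window. Indeed, $G(A)<G(t)$ almost surely on $\{A<t<Y\}$. On this event there are dyadic numbers $t_J>A$ and $v_J\in(t,Y)$ with $G(t_J)<G(t)$. By countability, one such pair works with positive probability.

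Two windows surrounding $t$ overlap in positive $G$-mass, so they have the same $\rho_J$ almost everywhere. A window surrounding $t$ also surrounds all nearby points. By connectedness, $\rho(a,z)=f_l(z)$ almost everywhere on each component $\mathcal U_l$, for some function $f_l$.

*Step 2: comparison of components.* Take covered windows of positive $G$-mass in two different components. The ratio in (6.9) is the same for all cells of positive $Q$-mass. Hence $f_l-f_1=-c_lr$ almost everywhere, for a constant $c_l$. Put $k=k_0+c_l$ on $\mathcal U_l$. By (6.3),

$$q(A,Z)=f_1(Z)-r\{b'ZH(A)+k(A)\}\qquad\text{almost surely}.$$

It follows that $s-b'\dot\ell$ differs by a centred square-integrable function of $Z$ from

$$s_k=\int h\,dM-r\big[k(A)-E\{k(A)\mid Z\}\big].$$

Such functions of $Z$ lie in $\mathcal T_0$. So it remains to show that $s_k\in\mathcal T_0$.

*Step 3: approximation.* Let $A'$ be a conditionally independent copy of $A$ given $Z$. Then

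$$\|s_k\|_2^2=E\{\Delta h(Y)^2\}+\tfrac12E[r^2\{k(A)-k(A')\}^2]<\infty. \tag{6.10}$$

We make three successive approximations in this norm.

First, truncate $k$ at $\pm x$. The truncated function has $H$-derivative $h1(|k|<x)$. The truncation error is a $1$-Lipschitz function of $k$ that tends to zero as $x\to\infty$. By dominated convergence in (6.10), we may assume that $k$ is bounded.

Second, set $k$ to zero outside the first $N$ components. In each of those components, keep $k$ on a compact subinterval and extend it constantly on both sides. Let $N\to\infty$ and let the subintervals exhaust the components. The approximations converge boundedly to $k$ on $\mathcal U$, and their derivatives are $h$ restricted to sets increasing to $\mathcal U$. Since $Er^2<\infty$, they converge in (6.10).

Third, truncate $h$ on the finitely many compact subintervals, keeping the values of $k$ at their left endpoints. The derivatives converge in the first term of (6.10). The primitives converge uniformly, which controls the second term.

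On $\mathcal U$, the resulting function has the form $\int_0^ah\,dH+j(a)$. Here $h$ is bounded, and $j$ has finitely many jumps, all at endpoints of components and hence outside $\mathcal U$. For such a function, $s_k\in\mathcal T_0$ by (2.4). ∎

**Completion of the proof.** Let $\bar\varphi$ be the residual of $\dot\beta_\infty$ after projection on $\mathcal W$. By Lemma 6.5, its components lie in $\mathcal T$. By (6.7) and the same lemma,

$$E(\bar\varphi s)=E(\varphi_ms)=b=E(\varphi^*s)$$

for every score $s$ in Lemma 6.4. Hence $\bar\varphi=\varphi^*$, and $\varphi_m-\varphi^*$ is orthogonal to $\mathcal T$.

Fix $a\in\mathbb R^p$, and let $\gamma$ be a coefficient vector supported on a fixed finite set of eligible contrasts. The minimizing property of ridge regression gives, for large $m$,

$$\|a'\varphi_m\|_2^2\le\|a'\dot\beta-\gamma'\dot u\|_2^2+|\gamma|^2/m.$$

Let $m\to\infty$ and then take the infimum over $\gamma$. This yields $\limsup\|a'\varphi_m\|_2\le\|a'\varphi^*\|_2$. By Pythagoras' theorem, $\varphi_m\to\varphi^*$ in $L_2(P)$.

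Lemmas 6.1 and 6.3 give

$$n^{1/2}(\hat\beta-\beta_0)=n^{1/2}\mathbb P_n\varphi_m+O_P(Kn^{-1/2}),\qquad \hat V=E\varphi_m^{\otimes2}+O_P(Kn^{-1/2}).$$

Here $K=n^{o(1)}$, and $\|n^{1/2}\mathbb P_n(\varphi_m-\varphi^*)\|_2=\|\varphi_m-\varphi^*\|_2\to0$. This proves the theorem. ∎

### Proof of Theorem 3.2

Consider

$$f(F)=(LV_FL')^{-1/2}L(\beta_F^*-\beta_0).$$

Replace $V_F$ by $(1-\zeta)V_F+\zeta V_P$, with a cutoff $\zeta$ as in Lemma 6.2 based on $\eta(F)=V_F$. By Lemma 6.3, this can be done so that the matrix stays above $K^{-1}\mathrm{Id}$ and is unchanged on a neighbourhood. So $f$ is locally smooth, with $f(P)=0$ and $E\dot f^{\otimes2}=\mathrm{Id}$.

At a cost of $K/n$ in probability, we may use its smooth extension and write

$$W_n=X_n+n^{1/2}\mathcal R,\qquad X_n=\sum_ix_i,\qquad x_i=n^{-1/2}\dot f(O_i),\qquad |x_i|\le Kn^{-1/2}.$$

**Part (a).** We use Theorem 2.1 and Remark 2.1 of Shao and Zhang (2022). Let the $x_i$ be centred functions of independent observations, whose sum $X_n$ has identity covariance. Let $D_n$ be any statistic, and let $D_n^{(i)}$ be its value when the $i$th observation is replaced by an independent copy. Then, for convex $\mathcal C$,

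$$|P(X_n+D_n\in\mathcal C)-\Phi(\mathcal C)|\le259\,d^{1/2}\sum_iE|x_i|^3+2E(|X_n||D_n|)+2\sum_iE\big(|x_i||D_n-D_n^{(i)}|\big).$$

Take $D_n=n^{1/2}\mathcal R$. By Lemma 6.1 and the Cauchy–Schwarz inequality, each term is at most $Kn^{-1/2}$.

**Part (b).** The argument rests on the classical cancellation of odd terms for symmetric regions (Hall, 1992). Put

$$\psi(x)=P\{(x+\xi/m)(1+m^{-2})^{-1/2}\in\mathcal C\}.$$

This function is even, its derivatives of each order are bounded by $K$, and $\Phi\psi=\Phi(\mathcal C)$.

Replace the $x_i$ one at a time by Gaussian vectors with the same covariance. A Taylor expansion to second order shows that any fixed derivative of $\psi$ has expectation within $Kn^{-1/2}$ of its $\Phi$-mean. This holds at $X_n$ and at every intermediate sum, also when one or two summands are omitted. For derivatives of odd order, the $\Phi$-mean is zero.

Now apply the same replacement to $\psi$, expanding to third order. Each cubic term is $O(Kn^{-3/2})\cdot O(Kn^{-1/2})$, and each remainder is $O(Kn^{-2})$. Hence

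$$|E\psi(X_n)-\Phi(\mathcal C)|\le K/n.$$

By Lemma 6.1,

$$E\psi(W_n)=E\psi(X_n)+n^{1/2}E\{\nabla\psi(X_n)'\mathcal R\}+O(K/n).$$

We bound the middle term through the orthogonal Hoeffding decompositions of its two factors. Their components have $L_2$ norms bounded as follows.

| Order | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|
| $\nabla\psi(X_n)$ | $Kn^{-1/2}$ | $K$ | $Kn^{-1/2}$ | $K$ |
| $\mathcal R$ | $Kn^{-1}$ | $Kn^{-3/2}$ | $Kn^{-1}$ | $Kn^{-3/2}$ |

The entries $K$ and $Kn^{-1}$ are bounds on the total norms. The other four are justified as follows.

- The mean of $\nabla\psi(X_n)$ is $O(Kn^{-1/2})$, because $\nabla\psi$ is odd.
- The component of $\nabla\psi(X_n)$ for the pair $(i,j)$ is $\{E\nabla^3\psi(X_n-x_i-x_j)\}[x_i,x_j]+O(Kn^{-3/2})$. Since $\nabla^3\psi$ is odd, this is $O(Kn^{-3/2})$. There are fewer than $n^2$ such orthogonal components.
- Each of the $n$ first-order components of $\mathcal R$ is $O(Kn^{-2})$, by the last bound of Lemma 6.1.
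- Let $E_i$ denote integration over $O_i$. The part of $\mathcal R$ of order at least three has squared norm at most $\sum_{i<j<l}\|(1-E_i)(1-E_j)(1-E_l)\mathcal R\|_2^2$. Each third difference is $O(Kn^{-3})$, because $f^{[3]}$ is bounded.

Thus $|E\{\nabla\psi(X_n)'\mathcal R\}|\le Kn^{-3/2}$, which proves (b). ∎

### Proof of Corollary 3.1

On $\mathcal P_B$ we have $\iota=1$ once $\log m\ge B$. Moreover,

$$ER(t)\le B\exp\{-e^{-B^2}H(t)\}.$$

Since $\omega_P(t)=1$ whenever $ER(t)\ge1/m$,

$$\|\Gamma-\Gamma_m\|\le4B^2e^{B^2}\int_0^\infty\min\{m^{-1},\,B\exp(-e^{-B^2}x)\}\,dx.$$

The right side tends to zero and depends only on $B$ and $m$. So Theorem 3.2 applies throughout $\mathcal P_B$ for all large $m$. Eventually $m_n^\kappa\le a_n$. Efficiency follows from Theorem 3.1. ∎

### Proof of Theorem 3.3

Constants may now depend on $P$ and on the family. Write $G=G_{\theta_0}$ and $\Upsilon=\partial_\theta u(P,\theta_0)$. Let $\dot u$ be the influence function of $u(F,\theta_0)$.

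**The estimator of $\theta$.** By (6.1), for large $m$ an eligible entry of $u(P,\theta)$ is a fixed positive multiple of

$$G_\theta(J)G(I)-G_\theta(I)G(J).$$

If all these entries vanish, then $G_\theta$ is a multiple of $G$ on each covered window of positive $G$-mass. The overlap argument in Step 1 of Lemma 6.5 makes the multiple constant on $\mathcal U$. Thus $\theta=\theta_0$ by C4.

The same argument applies to the signed measure $\lambda'\dot g\,dG$. It shows that the derivatives of all these entries in a direction $\lambda$ vanish only if $\lambda=0$. Hence finitely many entries have a Jacobian of full column rank. By compactness, adding finitely many more gives a constant $c>0$ such that, for all large $m$,

$$|u(P,\theta)|\ge c|\theta-\theta_0|\quad(\theta\in\Theta),\qquad \Upsilon'\Upsilon\succeq c^2\,\mathrm{Id}.$$

The vector $u(F,\theta)$ is linear, with bounded coefficients, in the locally smooth vector $\eta(F)$ whose entries are $\chi\{m\pi_F(J)\}\mu_F(I,v_J,D,0)$. Every minimizer therefore satisfies

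$$|\theta_F-\theta_0|\le K|\eta(F)-\eta(P)|.$$

On a neighbourhood, $\theta_F$ is thus the root given by Lemma 6.2 for $\Psi=(\partial_\theta u)'u$. It follows that $u(F,\theta_F)$ is locally smooth, vanishes at $P$, and has influence function

$$\{\mathrm{Id}-\Upsilon(\Upsilon'\Upsilon)^{-1}\Upsilon'\}\dot u. \tag{6.11}$$

Lemma 6.3 and the proof of Theorem 3.2 now apply to these contrasts.

**Efficiency.** Since $\mathcal U$ is an interval, $j(A)$ is almost surely constant, and only the first construction in Lemma 6.4 is needed. Moving $\theta$ to $\theta_0+\epsilon\lambda$ there adds $\lambda'\bar g$ to the score, where $\bar g=\dot g(A)-E\dot g(A)$.

By (6.8) and the identity $\partial_\theta G_\theta(I)|_{\theta_0}=\int_I\dot g\,dG$,

$$E(\dot u\,\bar g')=-\Upsilon.$$

So (6.11) is orthogonal to both $\mathcal T$ and $\bar g$. Also $E(\dot\beta\,\bar g')=0$.

The span of (6.11) contains $\gamma'\dot u$, with the same coefficient vector $\gamma$, whenever $\gamma'\Upsilon=0$. Suppose $s\in\mathcal L$ is orthogonal to the limits of all such finite combinations of eligible contrasts. The linear map $\gamma\mapsto\lim_mE(\gamma'\dot u\,s)$ then factors through $\gamma\mapsto\gamma'\Upsilon$. It therefore equals $-\gamma'\Upsilon\lambda$ for some $\lambda$.

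Consequently $s-\lambda'\bar g$ is orthogonal to the limits of all eligible contrasts of the first kind. By Lemma 6.5 it belongs to $\mathcal T$. The completion of the proof of Theorem 3.1 now applies, with the enlarged tangent space and with $\gamma$ restricted by $\gamma'\Upsilon=0$. ∎
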